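# An Elementary Proof of the False Alarm Bound for the Latent Fault Sign Test

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A datacenter that runs one service on many machines can look for faults by comparing the machines with each other. Gabel, Gilad-Bachrach, Bjørner and Schuster [2] built a detector on this idea. Their *sign test* assigns each of $M$ machines a vector $v(m)$: the average, over $T$ time points, of the unit vectors pointing from the other machines' counter readings to its own. A machine is flagged when $\|v(m)\|$ is well above the mean score $\hat E=\frac1M\sum_k\|v(k)\|$.

Such a detector is useful only if it rarely flags healthy machines. The main guarantee, Theorem 1 of [2], assumes that all readings are independent and that readings taken at the same time have the same distribution. It states that for every $\gamma>0$,

$$
\Pr\big[\exists m:\ \|v(m)\|\ge \hat E+\gamma\big]\ \le\ B,
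\qquad
B:=(M+1)\exp\left(-\frac{TM\gamma^2}{2(\sqrt M+2)^2}\right). \tag{1}
$$

The difficulty appears to be the threshold $\hat E$, which is random and depends on every reading. The established approach controls the scores and their mean separately, using McDiarmid's bounded differences inequality.

### Contribution

We show that $\hat E$ can simply be discarded. Three unit vectors cannot all point away from each other, and this forces each term of $v(m)$ to have expected length at most about $1/\sqrt2$. One convexity step turns this into a tail bound for $\|v(m)\|$ itself. The proof uses nothing beyond the inequalities of Cauchy–Schwarz, Jensen and Markov, and the union bound.

The argument gives (1) with its exact constants, for all $M\ge2$, all $T$ and all dimensions. It also gives more: the bound improves to $B^{4/3}$, and the machines need only be exchangeable given the past. Separately, we derive the Tukey test guarantee of [2], under its original assumptions, from a single use of Hoeffding's inequality.

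## 2. Related Work

Gabel et al. [2] omit the proof of (1) and name McDiarmid's inequality [10] as its main tool. As we recall it (we did not have the text at hand), their conference version [5] applies that inequality twice, within a general framework of bounded tests. Section 4.1 describes this route, which yields exactly the constants in (1). Later work adapts the detector to limited communication [3] and to unbalanced workloads [4]. We know of no other proof of (1).

Pinelis [11] used the potential $\cosh(\lambda\|\cdot\|)$ to obtain dimension-free bounds for vector martingales, and we borrow it from him. His Hoeffding-type bound gives $2Me^{-T\gamma^2/2}$ in our setting. However, this does not imply (1): if $B$ is held fixed and $M\to\infty$, it tends to $2B$. The short expected length of the terms is what lets us absorb the factor 2.

Kallenberg and Sztencel [9] and Hayes [6] reduce vector martingales to low-dimensional ones. Most recently, Juškevičius and Šileikis [8, Lemma 6] compare a bounded, centered vector step with a fair $\pm1$ step. Our Lemma 2 is a close relative. It compares with a step that may also be $0$, and so retains the expected length.

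The resulting factor $1+p(\cosh\lambda-1)$ appears, with a variance in place of $p$, in Sason's bounds for conditionally symmetric scalar martingales [12]. Its Gaussian bound for $p\ge1/3$ is standard; compare Achlioptas [1]. Finally, Lemma 1 adapts the classical vector proof that the cosines of the angles of a triangle sum to at most $3/2$.

## 3. Framework and Methods

### 3.1. Notation

The machines are $1,\dots,M$ with $M\ge2$, and the times are $1,\dots,T$. Machine $m$ reports $x(m,t)\in\mathbb R^C$ at time $t$. Norms are Euclidean. Let $\operatorname{sgn}(y)=y/\|y\|$, with $\operatorname{sgn}(0)=0$, and put

$$
\xi(m,t)=\frac1{M-1}\sum_{k\ne m}\operatorname{sgn}\big(x(m,t)-x(k,t)\big),
\qquad
v(m)=\frac1T\sum_{t=1}^T\xi(m,t).
$$

Throughout,

$$
p=\sqrt{\frac{M}{2(M-1)}}\ >\ \frac13 .
$$

### 3.2. Framework Assumptions

We consider two models of a healthy service.

- **(I)** All the $x(m,t)$ are independent, and the law of $x(m,t)$ depends only on $t$.
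- **(E)** For each $t$, given all earlier readings, the joint law of $x(1,t),\dots,x(M,t)$ is invariant under permutations of the machines.

Model (I) is the hypothesis of [2], and it implies (E). Model (E) also allows, for example, a random workload that is shared by all machines and correlated over time. Ties between readings are allowed in both.

### 3.3. The Sign Test

**Theorem 1.** *Assume (I), or more generally (E). Then for every $\gamma>0$,*

$$
\Pr\big[\exists m:\ \|v(m)\|\ge\gamma\big]\ \le\ 2M\exp\left(-\frac{T\gamma^2}{2p}\right)\ \le\ B^{4/3}. \tag{2}
$$

*In particular, (1) holds.*

The first lemma says that the steps $\xi(m,t)$ are short on average. The second says that short steps increase the potential slowly.

**Lemma 1.** *Let $x_1,\dots,x_M$ be exchangeable random vectors. Let $u_{jk}=\operatorname{sgn}(x_j-x_k)$ and $\xi=\frac1{M-1}\sum_{k\neq m}u_{mk}$. Then $\|\xi\|\le1$, $\mathbb E\,\xi=0$ and $\mathbb E\|\xi\|\le p$.*

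*Proof.* The first two claims hold because $\|u_{jk}\|\le1$ and $u_{kj}=-u_{jk}$ has the same law as $u_{jk}$. For distinct $j,k,l$, the number $c=\mathbb E[u_{jk}\cdot u_{jl}]$ does not depend on the indices. Expanding a square gives

$$
0\le\mathbb E\|u_{jk}+u_{kl}+u_{lj}\|^2\le3-6c ,
$$

so $c\le1/2$. Therefore

$$
(\mathbb E\|\xi\|)^2\le\mathbb E\|\xi\|^2\le\frac{(M-1)+(M-1)(M-2)/2}{(M-1)^2}=p^2 .
$$

When $M=2$ there are no cross terms, and $c$ is not needed. □

**Lemma 2.** *Let $\xi$ be a random vector with $\|\xi\|\le1$, $\mathbb E\,\xi=0$ and $\mathbb E\|\xi\|\le p$. For every fixed vector $a$ and every $\lambda>0$,*

$$
\mathbb E\cosh(\lambda\|a+\xi\|)\le e^{p\lambda^2/2}\cosh(\lambda\|a\|).
$$

*Proof.* Let $r=\|a\|$ and $\rho=\|\xi\|$. Let $w$ be the component of $\xi$ in the direction of $a$, with $w=0$ if $a=0$. Then $|w|\le\rho\le1$, $\mathbb E\,w=0$, and

$$
\|a+\xi\|^2\le r^2+2rw+\rho=\frac{\rho+w}2(r+1)^2+\frac{\rho-w}2(r-1)^2+(1-\rho)r^2 .
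$$

The right side is a convex combination of three squares. The function $y\mapsto\cosh(\lambda\sqrt y)$ is increasing and convex on $[0,\infty)$, since its power series has nonnegative coefficients. Apply it and take expectations. The terms in $w$ vanish, leaving

$$
\begin{aligned}
\mathbb E\cosh(\lambda\|a+\xi\|)
&\le\mathbb E\rho\cdot\frac{\cosh(\lambda r+\lambda)+\cosh(\lambda r-\lambda)}2+(1-\mathbb E\rho)\cosh(\lambda r)\\
&\le\big(1+p(\cosh\lambda-1)\big)\cosh(\lambda r).
\end{aligned}
$$

Finally, $1+p(\cosh\lambda-1)\le e^{p\lambda^2/2}$ holds term by term in $\lambda^{2j}$, because $(2j)!/(2^jj!)=1\cdot3\cdots(2j-1)\ge3^{j-1}\ge p^{1-j}$ for $j\ge1$. □

*Proof of Theorem 1.* Fix $m$ and let $S_t=\sum_{\tau\le t}\xi(m,\tau)$. Given the readings before time $t$, the vector $S_{t-1}$ is fixed and Lemma 1 applies to $\xi(m,t)$. Using Lemma 2 once for each $t$, we get $\mathbb E\cosh(\lambda\|S_T\|)\le e^{Tp\lambda^2/2}$. Since $\cosh y\ge e^y/2$, Markov's inequality with $\lambda=\gamma/p$ gives

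$$
\Pr\big[\|v(m)\|\ge\gamma\big]\le2e^{Tp\lambda^2/2-\lambda T\gamma}=2e^{-T\gamma^2/(2p)} .
$$

A union bound over $m$ proves the first inequality in (2).

The second inequality follows from

$$
2M\le(M+1)^{4/3}\qquad\text{and}\qquad p\le\tfrac34\big(1+2/\sqrt M\big)^2 .
$$

These hold because $(M+1)^4-8M^3=M^2(M-2)^2+2M^2+4M+1>0$ and $p^2\le\frac12(1+2/M)$.

As $\hat E\ge0$, the probability in (1) is at most $\min(1,B^{4/3})\le B$. □

### 3.4. The Tukey Test

The empirical mean is also harmless in the second guarantee of [2], for a different reason: it does not change when the machines are relabeled separately at each time.

Let $\pi_1,\dots,\pi_I:\mathbb R^C\to\mathbb R^2$ be projections chosen independently of the data, and let $R_i(t)=\{\pi_ix(k,t):1\le k\le M\}$. As in the definition in [2], $R_i(t)$ is a set, so coincident points count once. Define

$$
\mathsf{Depth}(y\mid R)=\min_{w\in\mathbb R^2}\big|\{y'\in R:\ y\cdot w\le y'\cdot w\}\big| ,
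$$

$$
q(m,t)=\frac{2}{I(M-1)}\sum_{i=1}^I\mathsf{Depth}\big(\pi_ix(m,t)\mid R_i(t)\big),
\qquad
s(m)=\frac1T\sum_{t=1}^T q(m,t),
$$

and let $\bar s=\frac1M\sum_ks(k)$.

**Theorem 2.** *Assume (I), with depth defined as above. Then for every $\gamma>0$,*

$$
\Pr\big[\exists m:\ s(m)\le\bar s-\gamma\big]\le Me^{-2T\gamma^2}\le(M+1)\exp\left(-\frac{2TM\gamma^2}{(\sqrt M+3)^2}\right).
$$

The last expression is the bound in Theorem 2 of [2]. We use Hoeffding's inequality [7]: the average of $T$ independent variables, each confined to an interval of length 1, falls at least $\gamma$ below its expectation with probability at most $e^{-2T\gamma^2}$.

*Proof.* Let $y\in R=R_i(t)$, and choose $w$ orthogonal to no difference of distinct points of $R$. The counts for $w$ and $-w$ sum to $|R|+1$, so $1\le\mathsf{Depth}(y\mid R)\le(M+1)/2$. Hence all the $q(m,t)$ lie in one interval of length 1.

At each time $t$, relabel the machines by an independent uniform permutation $\sigma_t$, as in a permutation test. This preserves the law of the data and the value of $\bar s$, and it replaces $s(m)$ by $\frac1T\sum_tq(\sigma_t(m),t)$. Given the original data and the projections, this is an average of independent terms, and its expectation is the constant $\bar s$. Hoeffding's inequality and a union bound give the first inequality. The second holds because $M\le(\sqrt M+3)^2$. □

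## 4. Evaluation

### 4.1. Comparison of Proofs

McDiarmid's inequality [10] concerns a function $f$ of independent variables that changes by at most $c_i$ when the $i$-th variable changes. It states that $\Pr[f-\mathbb Ef\ge\gamma]\le\exp(-2\gamma^2/\sum_ic_i^2)$. Its usual proof builds a Doob martingale and applies Hoeffding's lemma to the increments.

The bounded differences route to (1) has three stages.

1. Group the readings by time, bound the sensitivity of each score, and obtain the tail $e^{-T\gamma_1^2/2}$ around its expectation.
2. Ungroup the readings, bound the sensitivity of $\hat E$, and obtain the tail $e^{-TM\gamma_2^2/8}$ around the same expectation.
3. Split $\gamma=\gamma_1+\gamma_2$ so that the exponents agree, and take a union of $M+1$ events.

Section 3.3 has no sensitivity analysis, no concentration of $\hat E$ and no splitting of $\gamma$. It also imports no concentration theorem: the single convexity step in Lemma 2 replaces McDiarmid's inequality together with its proof.

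A reader who takes McDiarmid's inequality for granted can also shorten the earlier route, by applying it once to $f=\|v(m)\|-\hat E$. Under (I), $\mathbb Ef=0$ by symmetry. Changing $x(k,t)$ moves $v(k)$ by at most $2/T$, and every other $v(l)$ by at most $2/(T(M-1))$. Since $f=(1-\frac1M)\|v(m)\|-\frac1M\sum_{l\ne m}\|v(l)\|$, it moves $f$ by at most $2/T$ if $k=m$, and by at most $6/(TM)$ otherwise. The probability in (1) is therefore at most $M\exp(-TM\gamma^2/(2(M+9)))$, and $M+9\le(\sqrt M+2)^2$ for $M\ge2$. This shortcut still leaves the concentration argument inside the cited theorem, and it gives neither (2) nor the extension to (E).

### 4.2. Comparison of Bounds

Table 1 gives the value of $\gamma$ at which each bound equals $0.01$. It uses the approximate service sizes in [2] and one day of five-minute samples, so $T=288$. The entries are computed from the formulas. We ran no experiments, and we make no claim about data that violate (E).

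| Machines $M$ | Flagging threshold from (1) | Flagging threshold from the first bound in (2) |
|---|---|---|
| 15 | $\hat E+0.343$ | $0.202$ |
| 300 | $\hat E+0.299$ | $0.233$ |
| 4500 | $\hat E+0.310$ | $0.259$ |

Table 1: Thresholds on $\|v(m)\|$ at significance level $0.01$, to three decimals.

## 5. Conclusions

The false alarm guarantee for the sign test follows from expanding one square and applying convexity once per time step. The empirical mean plays no role, and independence can be weakened to exchangeability given the past. For the Tukey test under independent sampling, random relabeling makes the empirical mean a constant, and Hoeffding's inequality does the rest.

We have not tried to optimize the exponent in (2). Its best dimension-free value is a natural question for further study.

[1] D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *Journal of Computer and System Sciences*, 2003.

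[2] M. Gabel, R. Gilad-Bachrach, N. Bjørner, and A. Schuster. Latent fault detection in cloud services. Technical Report MSR-TR-2011-83, Microsoft Research, 2011.

[3] M. Gabel, D. Keren, and A. Schuster. Communication-efficient outlier detection for scale-out systems. In *Proc. BD3 Workshop*, 2013.

[4] M. Gabel, K. Sato, D. Keren, S. Matsuoka, and A. Schuster. Latent fault detection with unbalanced workloads. In *Proc. EPForDM Workshop*, 2015.

[5] M. Gabel, A. Schuster, R. Gilad-Bachrach, and N. Bjørner. Latent fault detection in large scale services. In *Proc. DSN*, 2012.

[6] T. P. Hayes. A large-deviation inequality for vector-valued martingales. Manuscript, 2005.

[7] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.

[8] T. Juškevičius and M. Šileikis. Concentration inequalities for vector-valued martingales. arXiv:2610.31449, 2026.

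[9] O. Kallenberg and R. Sztencel. Some dimension-free features of vector-valued martingales. *Probability Theory and Related Fields*, 1991.

[10] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

[11] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.

[12] I. Sason. Tightened exponential bounds for discrete time, conditionally symmetric martingales with bounded jumps. arXiv:1201.0533, 2012.
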